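\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbe}{\bm{\beta}}
\newcommand{\bga}{\bm{\gamma}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bPsi}{\bm{\Psi}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}

\begin{document}
\title{A Short Proof of Geometric Ergodicity for Gibbs Samplers
Based on an Approximate Identity Link Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this note, we give a short proof of the geometric ergodicity of Hamura's
Gibbs sampler for Poisson regression with an approximate identity link.
The mean of the normal update minimizes a quadratic function, and we bound the
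minimum by the value at a shrunken copy of the current state.
The drift condition then follows from the means of a gamma variable, an inverse
Gaussian variable and its reciprocal.
The original assumptions of positive counts and a full-rank design are not
needed, and the same argument covers the multinomial sampler.

\par\vspace{4mm}
\noindent
{\it Key words and phrases:} data augmentation, drift condition, geometric
ergodicity, Poisson regression.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
In Bayesian generalized linear models, latent variables are often introduced to
make the regression coefficients conditionally normal.
A basic question about the resulting Gibbs sampler is whether it converges at a
geometric rate, since this is the usual justification for Monte Carlo standard
errors; see, for example, Jones and Hobert (2001).
For logistic regression with a normal prior, Choi and Hobert (2013) proved that
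the sampler of Polson, Scott and Windle (2013) is uniformly ergodic, and Brown
and Khare (2026) gave an easier proof using the boundedness of the conditional
mean of the coefficients.

For Poisson and multinomial regression, Hamura (2024) obtained conditional
normality by replacing the exponential function with one of linear growth.
In his Poisson sampler the conditional mean is unbounded, so that the argument
just mentioned is unavailable.
His main result, Theorem 2.1, states that this sampler is geometrically ergodic
when all counts are positive and the design matrix has full column rank.
His proof, the only one we know of, splits the conditional mean into a
contraction of the current state and a remainder.
These are estimated through matrix inequalities, five successive changes of
variables, and a division into three cases for each observation.
A multinomial analogue is stated as his Theorem 3.1, without a separate proof.

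In this paper, we prove both theorems without computing the conditional mean.
We use only that it minimizes the quadratic function in the exponent of the
conditional density.
Evaluating that function at $\theta\bbe$, where $\bbe$ is the current state and
$0<\theta<1$ is a constant, gives a bound whose expectation can be read off
directly.
No condition on the counts or on the design is involved.

The drift and minorization framework and, up to centering, the energy function
are those of Hamura (2024).
Averaging the whole exponent of a normal update is a device found in Khare and
Hobert (2013) and Vats (2017) for the Bayesian lasso and its variants, where the
bound used amounts to the choice $\theta=0$.
The minorization argument is a standard one for Gibbs samplers (e.g., Rosenthal
(1995)).
What we add is the comparison point $\theta\bbe$.

Section \ref{subsec:preliminaries} collects the standard facts that we need.
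The Poisson and multinomial results are stated in Sections \ref{sec:Po} and
\ref{sec:Multin} and proved in the Supplementary Materials at the end of the
note.

\subsection{Preliminaries}
\label{subsec:preliminaries}
For $\xi\in\R$, put $s(\xi)=\sqrt{\xi^2+4}$.
The approximate identity link is $\lambda(\xi)=\{\xi+s(\xi)\}/2$, and
\begin{align}
s(\xi)+\xi=2\lambda(\xi),\qquad s(\xi)-\xi=2/\lambda(\xi),\qquad
0<\lambda(\xi)\le s(\xi)\le|\xi|+2. \label{eq:link}
\end{align}

We write ${\rm Ga}(y,b)$ for the gamma distribution with shape $y$ and rate $b$,
understood as the point mass at $0$ if $y=0$. In either case its mean is $y/b$.
For $c>0$, the inverse Gaussian distribution ${\rm IGauss}(1/c,1)$ has density
$(2\pi)^{-1/2}e^{c}v^{-3/2}\exp\{-(c^2v+1/v)/2\}$ on $(0,\infty)$ and satisfies
\begin{align}
E[v]=1/c,\qquad E[1/v]=c+1. \label{eq:moments}
\end{align}
Indeed, rescaling the density shows that
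\begin{align}
\int_0^\infty v^{-3/2}\exp\{-(c^2v+\tau^2/v)/2\}\,dv
=\sqrt{2\pi}\,e^{-c\tau}/\tau,\qquad \tau>0, \label{eq:IG}
\end{align}
and (\ref{eq:moments}) is obtained by differentiating in $c$ and in $\tau$ at
$\tau=1$.

We use Harris' theorem in the following form (Hairer and Mattingly (2011),
Theorem 1.2).
Let $P$ be a Markov kernel on $\R^p$, let $V\colon\R^p\to[0,\infty)$ be
measurable, and write $(PV)(\bbe)=\int V(\bbe')P(\bbe,d\bbe')$.
Assume the following drift and minorization conditions.
\begin{itemize}
\item[(D)]
There are $0<\delta<1$ and $\Delta>0$ such that $PV\le\delta V+\Delta$ on $\R^p$.
\item[(M)]
For every $L>0$, there are $\varepsilon>0$ and a probability measure $\nu$ such
that $P(\bbe,\cdot)\ge\varepsilon\nu(\cdot)$ whenever $V(\bbe)\le L$.
\end{itemize}
Then $P$ has a unique invariant distribution $\Pi$ and is geometrically ergodic:
for some $C>0$ and $0<\rho<1$,
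\begin{align}
\|P^t(\bbe,\cdot)-\Pi\|_{\rm TV}\le C\{1+V(\bbe)\}\rho^t,
\qquad \bbe\in\R^p,\quad t\ge0. \label{eq:GE}
\end{align}

\section{The Poisson Case}
\label{sec:Po}
\subsection{The model and posterior sampling}
\label{subsec:model}
Fix $\bx_i\in\R^p$ and $n_i>0$ for $i=1,\dots,n$, and abbreviate
\begin{align*}
\beta_i=\bx_i^\top\bbe,\qquad s_i=s(\beta_i),\qquad \lambda_i=\lambda(\beta_i).
\end{align*}
Given $\bbe\in\R^p$, the counts $y_i\sim{\rm Po}(n_i\lambda_i)$ are independent.
The prior is ${\rm N}_p(\bmu,\bPsi^{-1})$, where $\bmu\in\R^p$ and $\bPsi$ is
positive definite.

\begin{algo}[Hamura (2024)]
\label{algo:Po}
A transition from $\bbe$ to $\bbe'$ consists of three steps.
\begin{enumerate}
\item
Draw $u_i\sim{\rm Ga}(y_i,2/\lambda_i)$ independently for $i=1,\dots,n$, and put
$a_i=u_i+n_i/2$ and $d_i=u_i-n_i/2$.
\item
Draw $v_i\sim{\rm IGauss}(1/(a_is_i),1)$ independently for $i=1,\dots,n$.
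\item
With $\bQ=\bPsi+\sum_{i=1}^n a_i^2v_i\bx_i\bx_i^\top$, draw
\begin{align*}
\bbe'\sim{\rm N}_p\Big(\bQ^{-1}\Big(\bPsi\bmu+\sum_{i=1}^n d_i\bx_i\Big),
\bQ^{-1}\Big).
\end{align*}
\end{enumerate}
\end{algo}

To see that the posterior is invariant, consider the joint density proportional
to
\begin{align}
{\rm N}_p(\bbe|\bmu,\bPsi^{-1})\prod_{i:\,y_i\ge1}u_i^{y_i-1}
\prod_{i=1}^n v_i^{-3/2}
\exp\Big\{d_i\beta_i-\frac12\Big(a_i^2s_i^2v_i+\frac1{v_i}\Big)\Big\},
\label{eq:joint}
\end{align}
in which $u_i$ is held at $0$ if $y_i=0$.
By (\ref{eq:IG}), integrating out $v_i$ leaves a constant multiple of
$\exp\{-(a_is_i-d_i\beta_i)\}$, and by (\ref{eq:link}),
\begin{align}
a_is_i-d_i\beta_i=2u_i/\lambda_i+n_i\lambda_i. \label{eq:cancel}
\end{align}
Integrating out $u_i$ then gives the Poisson likelihood
$\lambda_i^{y_i}e^{-n_i\lambda_i}$, up to a constant.
Thus, the $\bbe$-marginal of (\ref{eq:joint}) is the posterior, steps 1 and 2
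sample $(\bu,\bv)$ given $\bbe$, and step 3 samples $\bbe$ given $(\bu,\bv)$.

\subsection{Geometric ergodicity}
\label{subsec:ergodicity}
The following result contains Theorem 2.1 of Hamura (2024).

\begin{thm}
\label{thm:Po}
For arbitrary counts $y_1,\dots,y_n\ge0$ and arbitrary
$\bx_1,\dots,\bx_n\in\R^p$, the transition kernel $P$ of Algorithm
\ref{algo:Po} is geometrically ergodic.
More precisely, (\ref{eq:GE}) holds with $\Pi$ the posterior distribution and
with the energy function
\begin{align}
V(\bbe)=(\bbe-\bmu)^\top\bPsi(\bbe-\bmu). \label{eq:V}
\end{align}
\end{thm}

The chain that also records $(\bu,\bv)$ converges at the same rate, because its
state at time $t$ is generated by a fixed kernel from the value of $\bbe$ at
time $t-1$.

The idea of the proof is as follows.
Comparison with $\theta\bbe$ (Lemma \ref{lem:comparison}) bounds $(PV)(\bbe)$,
apart from terms of at most linear growth, by
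\begin{align*}
\{\theta^2+K(1-\theta)^2\}\,\bbe^\top\bPsi\bbe
\end{align*}
for a constant $K$ that may be large.
The first term comes from the prior and the second from the likelihood.
As $\theta$ decreases from $1$, the gain in the former is of first order in
$1-\theta$, whereas the loss in the latter is of second order.
The coefficient can therefore be made smaller than $1$, whatever the value of
$K$.

As in the original theorem, the conclusion is qualitative, and the prior is
fixed and proper.

\section{The Multinomial Case}
\label{sec:Multin}
For $i=1,\dots,n$, fix integers $m_i,p_i\ge1$ and vectors
$\bx_{i,1},\dots,\bx_{i,p_i}\in\R^p$.
Put $\beta_{i,k}=\bx_{i,k}^\top\bbe$, $s_{i,k}=s(\beta_{i,k})$,
$\lambda_{i,k}=\lambda(\beta_{i,k})$ and
$\Lambda_i=\sum_{k=1}^{p_i}\lambda_{i,k}$.
Given $\bbe$, the vectors $\by_i=(y_{i,k})_{k=0}^{p_i}$ are independent and
multinomial, with $m_i$ trials and cell probabilities
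$(1,\lambda_{i,1},\dots,\lambda_{i,p_i})/(1+\Lambda_i)$.
The prior is as in Section \ref{subsec:model}.
Below, pairs $(i,k)$ range over $1\le i\le n$ and $1\le k\le p_i$.

\begin{algo}[Hamura (2024)]
\label{algo:Multin}
A transition from $\bbe$ to $\bbe'$ is generated as follows.
\begin{itemize}
\item
Draw all $u_{i,0}\sim{\rm Ga}(m_i,2+2\Lambda_i)$ and
$u_{i,k}\sim{\rm Ga}(y_{i,k},2/\lambda_{i,k})$ independently, and put
$a_{i,k}=u_{i,k}+u_{i,0}$ and $d_{i,k}=u_{i,k}-u_{i,0}$.
\item
Carry out steps 2 and 3 of Algorithm \ref{algo:Po}, with the pairs $(i,k)$ in
place of the indices $i$.
\end{itemize}
\end{algo}

Here the joint density is (\ref{eq:joint}), indexed by pairs and multiplied by
$\prod_{i=1}^n u_{i,0}^{m_i-1}e^{-2u_{i,0}}$.
The identity (\ref{eq:cancel}) becomes
\begin{align}
a_{i,k}s_{i,k}-d_{i,k}\beta_{i,k}
=2u_{i,k}/\lambda_{i,k}+2u_{i,0}\lambda_{i,k}. \label{eq:cancel2}
\end{align}
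Hence, integrating out $\bv$ yields the gamma distributions above, and
integrating out $\bu$ yields the likelihood
$\prod_{i=1}^n\{(1+\Lambda_i)^{-m_i}\prod_{k=1}^{p_i}\lambda_{i,k}^{y_{i,k}}\}$,
so that the posterior is again invariant.
The next result contains Theorem 3.1 of Hamura (2024).

\begin{thm}
\label{thm:Multin}
For arbitrary multinomial counts and arbitrary vectors $\bx_{i,k}$, the
conclusion of Theorem \ref{thm:Po} holds for Algorithm \ref{algo:Multin}.
\end{thm}

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\begin{center}
{\LARGE\bf Supplementary Materials}
\end{center}

\section{Lemmas}
\label{sec:lemmas}
Throughout, the data are fixed and $V$ is given by (\ref{eq:V}).

\begin{lem}
\label{lem:minorization}
Algorithms \ref{algo:Po} and \ref{algo:Multin} satisfy {\rm (M)}.
\end{lem}

\begin{proof}
Let $\bz$ collect the latent variables that are not held at $0$.
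Its density $p(\bz|\bbe)$ on the open positive orthant is positive and jointly
continuous in $(\bz,\bbe)$.
Since $\{V\le L\}$ is compact, $q(\bz)=\min_{V(\bbe)\le L}p(\bz|\bbe)$ is
positive and continuous, and $\varepsilon=\int q(\bz)\,d\bz\in(0,1]$.
The last draw depends on $\bz$ alone, so for $V(\bbe)\le L$ we have
$P(\bbe,\cdot)\ge\int\Pr(\bbe'\in\cdot\,|\bz)\,q(\bz)\,d\bz$, which is
$\varepsilon$ times a probability measure.
\end{proof}

\begin{lem}
\label{lem:comparison}
Fix $\bbe\in\R^p$ and numbers $a_i>0$ and $d_i$ with $|d_i|\le a_i$,
$i=1,\dots,n$.
Let $\bbe'$ be generated by steps 2 and 3 of Algorithm \ref{algo:Po}.
Then, for every $\theta\in\R$,
\begin{align*}
E[V(\bbe')]\le p+V(\theta\bbe)
+\sum_{i=1}^n\{1+(1-\theta)^2a_is_i+2\theta(a_is_i-d_i\beta_i)\}.
\end{align*}
\end{lem}

\begin{proof}
Given $\bv$, the density of $\bbe'$ is proportional to $e^{-H/2}$, where
\begin{align*}
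H(\bga)=V(\bga)+\sum_{i=1}^n h_i(\bx_i^\top\bga),\qquad
h_i(\xi)=a_i^2v_i\xi^2-2d_i\xi+1/v_i.
\end{align*}
Because $h_i(\xi)\ge(a_iv_i|\xi|-1)^2/v_i\ge0$, we have $V\le H$.
Because $\bbe'$ is normal given $\bv$, the variable $H(\bbe')-\min H$ is
$\chi^2_p$ given $\bv$.
Therefore,
\begin{align}
E[V(\bbe')|\bv]\le E[H(\bbe')|\bv]=p+\min H\le p+H(\theta\bbe).
\label{eq:compare}
\end{align}
By (\ref{eq:moments}) with $c=a_is_i$, and since $\beta_i^2\le s_i^2$,
\begin{align*}
E[h_i(\theta\beta_i)]
&=\theta^2a_i\beta_i^2/s_i-2\theta d_i\beta_i+a_is_i+1\\
&\le1+(1+\theta^2)a_is_i-2\theta d_i\beta_i\\
&=1+(1-\theta)^2a_is_i+2\theta(a_is_i-d_i\beta_i).
\end{align*}
Averaging (\ref{eq:compare}) over $\bv$ gives the claim.
\end{proof}

\section{Proof of Theorem \ref{thm:Po}}
\label{sec:proof-Po}
\begin{proof}[Proof of Theorem \ref{thm:Po}]
In view of Harris' theorem and Lemma \ref{lem:minorization}, only (D) remains to
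be checked.
From $E[u_i|\bbe]=y_i\lambda_i/2$, (\ref{eq:cancel}) and $\lambda_i\le s_i$, we
get
\begin{align}
E[a_is_i|\bbe]\le(y_is_i^2+n_is_i)/2,\qquad
E[a_is_i-d_i\beta_i|\bbe]\le y_i+n_is_i. \label{eq:means}
\end{align}
As $\bPsi$ is positive definite, there is $K>0$ such that
$\sum_{i=1}^n y_i\beta_i^2/2\le K\bbe^\top\bPsi\bbe$ for all $\bbe$.
Take $\theta=K/(1+K)\in(0,1)$, so that $\theta^2+K(1-\theta)^2=\theta$.

Step 1 always produces $a_i>0$ and $|d_i|\le a_i$.
We may thus apply Lemma \ref{lem:comparison} given $\bu$ and average over $\bu$
using (\ref{eq:means}).
Since $s_i^2=\beta_i^2+4$ and $s_i\le\|\bx_i\|\|\bbe\|+2$, this gives
\begin{align*}
(PV)(\bbe)
&\le\theta^2\bbe^\top\bPsi\bbe+(1-\theta)^2\sum_{i=1}^n y_i\beta_i^2/2
+M(1+\|\bbe\|)\\
&\le\theta\,\bbe^\top\bPsi\bbe+M(1+\|\bbe\|)
\end{align*}
for a constant $M$ not depending on $\bbe$.
For any $\delta\in(\theta,1)$, it follows that
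\begin{align*}
(PV)(\bbe)-\delta V(\bbe)
\le-(\delta-\theta)\bbe^\top\bPsi\bbe+2\delta\bmu^\top\bPsi\bbe+M(1+\|\bbe\|).
\end{align*}
The right side is bounded above on $\R^p$, which proves (D).
\end{proof}

\section{Proof of Theorem \ref{thm:Multin}}
\label{sec:proof-Multin}
\begin{proof}[Proof of Theorem \ref{thm:Multin}]
We have $a_{i,k}>0$ and $|d_{i,k}|\le a_{i,k}$, as well as
$E[u_{i,k}|\bbe]=y_{i,k}\lambda_{i,k}/2$ and
$E[u_{i,0}|\bbe]=m_i/(2+2\Lambda_i)\le m_i/2$.
By (\ref{eq:cancel2}), the bounds (\ref{eq:means}) therefore hold for each pair
$(i,k)$, with $m_i$ in place of $n_i$.
No other property of step 1 was used to derive (D) in Section
\ref{sec:proof-Po}, so (D) holds here too.
Lemma \ref{lem:minorization} supplies (M), and Harris' theorem applies.
\end{proof}

\end{document}
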